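# On a Bilevel Problem for Which Spatial Branching with Low-Degree Relaxations Needs Doubly Exponentially Many Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel problems with a continuous and nonconvex lower level are usually solved by spatial branching. Beck, Bienstock, Schmidt, and Thürauf showed that such methods can return completely wrong solutions unless their feasibility tolerance is doubly exponentially small. We show that exact arithmetic and strong relaxations do not remove the difficulty. We construct a quadratic bilevel problem with one upper-level variable, $O(n)$ lower-level variables, and integer data of magnitude $O(n)$. Its lower level has a compact convex feasible set, a Slater point, and a unique nondegenerate solution. For a constant $c>0$, consider trees that branch on arbitrary real polynomials and prune by sum-of-squares certificates, both of degree at most $cn$. For large $n$, every such tree needs $2^{2^n/n^3}$ leaves to bound the optimal value up to an error of one, even if the lower-level value function is given. Plain bisection needs $2^{2^{O(n)}}$ leaves, whereas algebraic algorithms are singly exponential. For a prescribed tolerance $\varepsilon\le n^{-2}$ and branching on variables, we also give a quadratic system that requires $\varepsilon^{-\Theta(n)}$ leaves with certificates of degree up to $n/4$.

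**Key words.** Bilevel optimization, Nonconvex lower levels, Spatial branching, Sums of squares, Lower bounds.

## 1. Introduction

Polynomial bilevel problems are $\Sigma_2^p$-hard (Bolte et al. 2024), so all known global methods for them have at least exponential worst-case cost. For continuous and nonconvex lower levels, these methods rely on spatial branching (Mitsos et al. 2008; Kleniati and Adjiman 2014) or on sum-of-squares relaxations (Jeyakumar et al. 2016; Nie et al. 2017). They work with a positive tolerance.

Beck et al. (2023) showed that this tolerance is not harmless. In their quadratic example with $O(n)$ variables, any tolerance of at least $2^{-2^{n-1}}$ leads to a solution far from the exact one. They conclude that ex-post checks may be needed. The obstacle in their example is the length of the numbers: one branching step and $O(n)$ steps of exact bound propagation show that the decisive variable is positive. One may therefore hope that spatial branching becomes reliable, at singly exponential cost, once it is equipped with exact arithmetic, good branching rules, and strong relaxations. We show that this is not the case.

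> *There is a quadratic bilevel problem with $O(n)$ variables and a regular lower level for which spatial branching needs doubly exponentially many nodes to reach constant accuracy or to carry out an ex-post check. This holds in exact real arithmetic and for all branching polynomials and sum-of-squares certificates whose degree is at most a small constant times $n$.*

The precise statement is Theorem 1. It is unconditional. Since quantifier elimination handles all quadratic bilevel problems in singly exponential time (Renegar 1992), this class of methods is exponentially slower than necessary in the worst case.

We briefly discuss the closest earlier work. It is well known that boxes accumulate around nearly optimal and nearly feasible points; see Du and Kearfott (1994) and Kannan and Barton (2017). For box branching with McCormick relaxations, this cluster effect already suggests that a tiny gap causes a huge tree. It does not show what happens with relaxations that can prove algebraic identities exactly, or with branching surfaces that follow the feasible set. Lower bounds for general branching are studied in integer programming (Dey et al. 2023), where $2^n$ leaves always suffice for $n$ binary variables. Repeated squaring is known to force large degrees (Grigoriev and Vorobjov 2001) or large coefficients (O'Donnell 2017) in sum-of-squares proofs without branching. We are not aware of an earlier doubly exponential bound for branching combined with such proofs.

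Our construction uses two known ingredients. The first is the chain of squares used by Bienstock et al. (2021) and Beck et al. (2023). The second is a system of binomial equations on an expander, which goes back to Tseitin (1968). That such systems look consistent in low degree is the idea behind the bounds of Buss et al. (2001) and Grigoriev (2001a), and Lemma 1 adapts their argument. What we add is to pose the system over the positive reals and to make it inconsistent by a factor extremely close to one. This yields a continuum of functionals that behave almost like evaluation at a feasible point. Each polynomial in the tree can expose only a doubly exponentially small fraction of them.

Section 2 states the example and Section 3 solves it. Section 4 contains the lower bound and the corresponding upper bound. Prescribed tolerances are treated in Section 5, and we conclude in Section 6.

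## 2. Problem Statement

There is a constant $\gamma\in(0,1]$ such that, for every $n\ge5$, some simple 4-regular graph $(V,E)$ on $n$ vertices has at least $\gamma\min\{|U|,n-|U|\}$ edges between $U$ and $V\setminus U$ for all $U\subseteq V$; see Bollobás (1988). We fix such a graph and orient it along an Euler tour. Every vertex then has two incoming and two outgoing arcs, and $|E|=2n$. We also fix an arc $e_0$ and denote its head by $r$.

Let $w=(s,z_0,\dots,z_n,u_0,(u_e)_{e\in E})$, and let $W$ be the box given by $s,z_i\in[-3,3]$ and $u_0,u_e\in[1/2,3]$. For $v\in V$, let $P_v^+$ and $P_v^-$ be the products of the $u_e$ over the outgoing and the incoming arcs of $v$. In $P_r^-$, we replace $u_{e_0}$ by $u_0$. We denote the $M=4n+3$ polynomials

$$s(x-s),\qquad (x-s)(u_e-1),\quad e\in E, \tag{1a}$$

$$4z_0-s,\qquad z_i-z_{i-1}^2,\quad i\in\{1,\dots,n\}, \tag{1b}$$

$$u_0-(1+z_n)u_{e_0},\qquad P_v^+-P_v^-,\quad v\in V, \tag{1c}$$

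by $p_1,\dots,p_M$. We set $p_0=0$ and $g_j(x,w)=\|w\|_2^2+p_j(x,w)$. The upper-level problem is

$$\max_{x,y}\quad F(x,y)=2s-x\quad\text{s.t.}\quad x\in[1,2],\ y\in S(x). \tag{2}$$

Here, $S(x)$ is the set of optimal solutions $y=(w,b)$ of the lower-level problem

$$
\begin{aligned}
\min_{w,b}\quad & f(x,y)=\sum_{j=0}^M\bigl(b_j-g_j(x,w)\bigr)+\sum_{j=1}^M(b_j-b_0)^2\\
\text{s.t.}\quad & g_j(x,w)\le b_j\le 40n,\quad j\in\{0,\dots,M\},\\
& w\in W.
\end{aligned}\tag{3}
$$

The upper level is linear and has no coupling constraints. The lower level has $7n+7$ variables, and all functions have degree at most two in $(x,y)$. If we write the bounds $u\ge1/2$ as $2u\ge1$, all coefficients are integers of magnitude $O(n)$.

The Hessian of each $p_j$ with respect to $w$ has spectral norm at most 2. Hence, $g_j(x,\cdot)$ is convex, and the follower's feasible set is convex and compact. Only the follower's objective is nonconvex. On $[1,2]\times W$, we have $|p_j|\le15$ and thus $g_j\le27n+42<40n-1$. Any interior point of $W$ together with $b_j=40n-1$ is therefore a Slater point for every $x$.

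## 3. Exact Feasibility

Fix $x\in[1,2]$. Every term of $f$ is nonnegative on the feasible set. Thus, a feasible point has $f=0$ if and only if $b_j=\|w\|_2^2$ and $p_j(x,w)=0$ hold for all $j$. By (1a), this requires $s\in\{0,x\}$.

If $s=0$, then (1a)–(1c) force $z_i=0$ and $u_0=u_e=1$. All polynomials in (1) indeed vanish at this point.

If $s=x$, then (1b) gives $z_n=(x/4)^{2^n}>0$. Every arc leaves one vertex and enters one vertex. Multiplying the equations $P_v^+=P_v^-$ thus yields

$$\prod_{e\in E}u_e=(1+z_n)\prod_{e\in E}u_e,$$

which is impossible in $W$.

**Result 1.** *For every $x\in[1,2]$, Problem (3) has optimal value $0$. Its unique solution is given by $s=0$, $z_i=0$, $u_0=u_e=1$, and $b_j=2n+1$. The bilevel problem has the unique optimal leader's decision $x^*=1$ with value $F^*=-1$.*

The follower's solution satisfies the linear independence constraint qualification, strict complementarity, and the second-order sufficient condition; see Appendix A.

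Now take $x=s=2$, $z_i=2^{-2^i}$ for $i<n$, $z_n=0$, $u_0=u_e=1$, and $b_j=\|w\|_2^2$. The only nonzero polynomial in (1) is $z_n-z_{n-1}^2=-2^{-2^n}$.

**Result 2.** *For $x=2$, there is a feasible follower's decision with $f=2^{-2^n}$ and $F=2$.*

A method that tolerates an error of $2^{-2^n}$ in the follower's objective may accept this point. Next, we determine the effort needed to exclude the value $F=2$ if no error is tolerated.

## 4. Analysis of Spatial Branching

A *system* is a finite set of polynomial constraints $h=0$, $g\ge0$, or $g>0$ in real variables $\zeta$.

**Definition 1.** A *certificate of degree $D$* for a system is a polynomial identity

$$\pi+\sum_k\pi_k\sigma_k^2+\sum_jh_j\omega_j=0 \tag{4}$$

in which every summand has degree at most $D$. Here, $\pi$ is a product of left-hand sides of strict inequalities, each $\pi_k$ is a product of left-hand sides of arbitrary inequalities, and the $h_j$ are the left-hand sides of the equations. Empty products equal $1$. The $\sigma_k$ and $\omega_j$ are arbitrary real polynomials.

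At a solution of the system, the left-hand side of (4) would be positive. A certificate thus proves infeasibility. These are the certificates of the Positivstellensatz (Stengle 1974).

**Definition 2.** A *tree of degree $D$* for a system is a finite binary tree with this system at its root. Every inner node carries a real polynomial $q$ of degree at most $D$, and its two children add the constraints $q\ge0$ and $-q>0$. The system at every leaf has a certificate of degree $D$.

This model covers the usual components of spatial branching for quadratic problems. Dual solutions of McCormick relaxations are certificates of degree 2. Dual solutions of reformulation-linearization relaxations and of the relaxations of Lasserre (2001) are certificates of the corresponding degree. Pruning by bound is included by adding an objective cutoff to the system. A cut or tightened bound $q\ge0$ that is derived in degree $D$ costs one extra leaf, since we can branch on $q$ and prune the child $-q>0$. The cut is then available for all further derivations in the other child. We charge nothing for finding the polynomials or for the length of their coefficients.

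Bilevel algorithms usually have to approximate the follower's value function. We give it to them. Let $\Sigma_n$ be the system that consists of

- the bounds $1\le x\le2$ and the constraints of (3),
- the exact value-function constraint $f(x,y)\le0$, and
- the KKT conditions of (3), with the multipliers as additional variables.

This system has $O(n)$ variables and $O(n)$ constraints of degree at most 3.

**Theorem 1.** *Let $n$ be sufficiently large and let $D<\gamma n/16$. Every tree of degree $D$ for one of the following systems has at least $2^{2^n/n^3}$ leaves:*

*(a) $\Sigma_n$ together with $F\ge\theta$, for any $\theta\in(-1,2]$;*

*(b) $\Sigma_n$ together with $x=\hat x$ and $s\ge1$, for any $\hat x\in[1,2]$.*

Both systems are infeasible by Result 1. Part (a) concerns the proof of any bound below $2$ on the optimal value $-1$. Part (b) concerns a weak ex-post check: for a fixed leader's decision, show that the follower's optimal $s$, which equals $0$, is smaller than $1$.

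### 4.1. Functionals That Imitate Feasible Points

In this subsection, $u=(u_e)_{e\in E}$. We fix $\eta>0$, $\tau=1+\eta$, and an integer $d$ with $2\le d<\gamma n/8$. Let $A=\{\alpha\in\mathbb Z_{\ge0}^E:|\alpha|\le d\}$, where $|\alpha|=\sum_e\alpha_e$. For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. The zero polynomial is given degree $0$.

Let $\mathrm{out}(v)$ and $\mathrm{in}(v)$ be the incidence vectors of the outgoing and the incoming arcs of $v$. We write $[v=r]$ for $1$ if $v=r$ and for $0$ otherwise, and we set

$$h_v=u^{\mathrm{out}(v)}-\tau^{[v=r]}u^{\mathrm{in}(v)},\qquad v\in V.$$

As in Section 3, these polynomials have no common positive zero.

Let $m=n+1$. Let $C\in\{0,\pm1\}^{m\times E}$ have as its rows the signed incidence vectors of the fundamental cycles of a spanning tree. The kernel of $C$ consists of the vectors $\partial\psi$ with $\psi\in\mathbb R^V$, where $(\partial\psi)_e=\psi_{\mathrm{tail}(e)}-\psi_{\mathrm{head}(e)}$. We call $\alpha,\beta\in A$ *equivalent* if $C\alpha=C\beta$. In each class, we fix a representative of minimum degree. The representative of $\alpha$ is denoted by $\bar\alpha$.

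**Lemma 1.** *There is a function $k:A\to\mathbb R$ with the following properties.*

*(a) $|k(\alpha)|\le2|\alpha|$ holds for all $\alpha\in A$.*

*(b) If $\alpha_1,\dots,\alpha_l$ and their sum belong to $A$, then*
$$k(\alpha_1+\dots+\alpha_l)=k(\alpha_1)+\dots+k(\alpha_l)+k(\bar\alpha_1+\dots+\bar\alpha_l).$$

*(c) The vectors $\mathrm{out}(v)$ and $\mathrm{in}(v)$ are equivalent, and $k(\mathrm{out}(v))-k(\mathrm{in}(v))=[v=r]$.*

*Proof.* Let $\alpha,\beta\in A$ be equivalent and write $\alpha-\beta=\partial\psi$. At most $2d$ arcs join different level sets of $\psi$. The edge boundaries of all level sets thus have total size at most $4d<\gamma n/2$. A set $U$ with $|U|\le2n/3$ has a boundary of size at least $\gamma|U|/2$. Hence, some level set has more than $2n/3$ vertices.

Call a vector in $\mathbb R^V$ *normalized* if it vanishes on more than $2n/3$ vertices. After subtracting a constant from $\psi$, we obtain a unique normalized vector $\psi(\alpha,\beta)$ with $\partial\psi(\alpha,\beta)=\alpha-\beta$. Any three normalized vectors have a common zero. Since the graph is connected, normalized vectors satisfy

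$$\partial\psi+\partial\psi'=\partial\psi''\quad\Longrightarrow\quad\psi+\psi'=\psi''. \tag{5}$$

We define $k(\alpha)=\psi(\alpha,\bar\alpha)_r$. Summing along a path from $r$ to a zero of $\psi(\alpha,\bar\alpha)$ gives $|k(\alpha)|\le|\alpha|+|\bar\alpha|\le2|\alpha|$, which is (a).

For equivalent $\alpha$ and $\beta$, (5) gives $\psi(\alpha,\beta)+\psi(\beta,\bar\alpha)=\psi(\alpha,\bar\alpha)$, so that

$$k(\alpha)-k(\beta)=\psi(\alpha,\beta)_r. \tag{6}$$

In the situation of (b), all partial sums of the $\alpha_i$ and of the $\bar\alpha_i$ belong to $A$. Induction with (5) yields $\psi(\sum_i\alpha_i,\sum_i\bar\alpha_i)=\sum_i\psi(\alpha_i,\bar\alpha_i)$. Together with (6), this proves (b).

Finally, the unit vector of $v$ is normalized, and $\partial$ maps it to $\mathrm{out}(v)-\mathrm{in}(v)$. Thus, (6) also gives (c). ∎

We further need a standard type of estimate for small values of polynomials. A proof is given in Appendix B.

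**Lemma 2.** *Let $P$ be a polynomial in $m$ variables of degree at most $\Delta$ in each of them, and let $0<\rho\le1$. If $t$ is uniformly distributed on $T=[1,1+1/(4m)]^m$, then the inequality*
$$|P(t)|\ge(\rho/8)^{m\Delta}\|P\|$$
*fails with probability at most $8m^2\Delta\rho$.*

The next lemma is the core of the argument. It provides a linear functional that vanishes on all $h_v$ and obeys the sign rule of multiplication on any prescribed family of polynomials that is not too large.

**Lemma 3.** *Let $\mathcal Q$ be a set of polynomials in $u$ of degree at most $d$ with*
$$1\le|\mathcal Q|\le\frac{\eta^{-1/(3nd^2)}}{100n^3}.$$
*Then, there is a linear functional $L$ on the polynomials of degree at most $d$ such that*

*(i) $L(1)=1$ and $L(h_v)=0$ for all $v\in V$;*

*(ii) $(2/3)^{|\alpha|}\le L(u^\alpha)\le(3/2)^{|\alpha|}$ for all $\alpha\in A$;*

*(iii) $\operatorname{sign}L(q_1\cdots q_l)=\prod_i\operatorname{sign}L(q_i)$ for all $q_1,\dots,q_l\in\mathcal Q$, not necessarily distinct, whose degrees sum to at most $d$.*

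*Proof.* The assumption implies $\eta\le1/(100n^3)$. In particular, $\tau^2\le9/8$ and $2d\eta\le1$ hold. For $t\in T$, we set $u_e(t)=\prod_it_i^{C_{ie}}$. Then, $u(t)^\alpha=t^{C\alpha}$. Moreover, $u_e(t)\in[3/4,4/3]$ because $(1+1/(4m))^m\le4/3$. We define a linear functional $L_t$ by

$$L_t(u^\alpha)=\tau^{k(\alpha)}u(t)^\alpha.$$

By Parts (a) and (c) of Lemma 1, it satisfies (i) and (ii) for every $t\in T$.

To a polynomial $q=\sum_\alpha q_\alpha u^\alpha$, we assign the normal form

$$\bar q=\sum_\alpha q_\alpha\tau^{k(\alpha)}u^{\bar\alpha}.$$

We have $\deg\bar q\le\deg q$ and $L_t(q)=\bar q(u(t))$. Let the degrees of $q_1,\dots,q_l$ sum to at most $d$. Then,

$$L_t(q_1\cdots q_l)=L_t(\bar q_1\cdots\bar q_l).$$

For monomials, this is Lemma 1(b), and the general case follows by multilinearity.

For $\alpha\in A$, we have $|\tau^{k(\alpha)}-1|\le\tau^{2d}-1\le4d\eta$ and $u(t)^\alpha\le2^d$. Every polynomial $p$ of degree at most $d$ thus satisfies $|L_t(p)-p(u(t))|\le4d2^d\eta\|p\|$. Applying this to $p=\bar q_1\cdots\bar q_l$ gives

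$$\Bigl|L_t(q_1\cdots q_l)-\prod_iL_t(q_i)\Bigr|\le4d\,2^d\eta\prod_i\|\bar q_i\|. \tag{7}$$

The right-hand side only involves the normal forms. For this reason, the argument also applies to polynomials that are arbitrarily close to combinations of the $h_v$.

We now choose $t$ uniformly at random and set $\rho=32\,\eta^{1/(2md^2)}$. From $2m\le3n$ and $512m^2d<100n^3$, we obtain

$$16m^2d\rho\,|\mathcal Q|<1. \tag{8}$$

In particular, $\rho<1$. Distinct representatives $\bar\alpha$ have distinct vectors $C\bar\alpha\in[-d,d]^m$. Hence, $\bar q(u(t))\prod_it_i^d$ is a polynomial in $t$ with norm $\|\bar q\|$ and with degree at most $2d$ in each variable. Moreover, $\prod_it_i^d\le2^d$ holds on $T$. By Lemma 2, (8), and the union bound, there is a point $t\in T$ with

$$|L_t(q)|\ge(\rho/16)^{2md}\|\bar q\|\quad\text{for all }q\in\mathcal Q. \tag{9}$$

We set $L=L_t$ and verify (iii). If some $\bar q_i$ is zero, both sides of (iii) vanish by (7). Otherwise, note that constant factors satisfy $|L(q_i)|=\|\bar q_i\|$ and that at most $d$ factors are nonconstant. Thus, (9) gives

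$$\Bigl|\prod_iL(q_i)\Bigr|\ge(\rho/16)^{2md^2}\prod_i\|\bar q_i\|=2^{2md^2}\eta\prod_i\|\bar q_i\|.$$

This is strictly larger than the right-hand side of (7), so the signs agree. ∎

### 4.2. Application to the Bilevel Problem

A *quadratic substitution* $\Psi$ replaces every variable of a system by a polynomial in $u$ of degree at most two.

**Lemma 4.** *Let $2\le D<\gamma n/16$ and $d=2D$. Consider a system of $O(n)$ equations and weak inequalities of degree at most $D$ in $O(n)$ variables. Suppose that there is a quadratic substitution $\Psi$ such that every linear functional $L$ with Properties (i) and (ii) of Lemma 3 satisfies $L(\Psi h)=0$ for all equations $h=0$ and $L(\Psi g)\ge0$ for all inequalities $g\ge0$. Then, every tree of degree $D$ for the system has at least*
$$2^{-O(n)}\,\eta^{-1/(12nD^2)}$$
*leaves.*

*Proof.* Consider a tree with $\ell$ leaves. The polynomials of degree at most $D$ in the variables of the system form a space of dimension $2^{O(n)}$. By Carathéodory's theorem for cones, we may assume that each certificate has at most $2^{O(n)}$ summands $\pi_k\sigma_k^2$. We also omit all zero summands.

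Let $\mathcal Q$ consist of the images under $\Psi$ of the constraints, of the branching polynomials and their negatives, and of all $\sigma_k$ and $\omega_j$ in all certificates. These images have degree at most $d$, and $|\mathcal Q|\le2^{O(n)}\ell$. It suffices to show that $\mathcal Q$ exceeds the size bound in Lemma 3. Suppose that it does not, and let $L$ be the functional from that lemma.

We walk down the tree. At a node with polynomial $q$, we go to the child $q\ge0$ if $L(\Psi q)\ge0$ and to the child $-q>0$ otherwise. At the leaf that we reach, $L\circ\Psi$ is zero on all equations, nonnegative on all inequalities, and positive on all strict inequalities.

We apply $L\circ\Psi$ to the certificate (4) of this leaf. In each summand, the degrees of the factors sum to at most $D$, so the degrees of their images sum to at most $d$. By (i) and (iii), the value of $\pi$ is positive, the value of each $\pi_k\sigma_k^2$ is nonnegative, and the value of each $h_j\omega_j$ is zero. These values cannot sum to zero. ∎

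*Proof of Theorem 1.* We may assume $D\ge3$. In Case (a), we set $\hat x=2$. Let $\eta=(\hat x/4)^{2^n}\le2^{-2^n}$. The substitution $\Psi$ keeps the variables $u_e$ and maps

$$x,s\mapsto\hat x,\qquad z_i\mapsto(\hat x/4)^{2^i},\qquad u_0\mapsto\tau u_{e_0},\qquad b_j\mapsto\Psi(\|w\|_2^2).$$

It maps the multipliers of the constraints $g_j\le b_j$ to $1$ and all other multipliers to $0$.

Let $L$ satisfy (i) and (ii). Each $\Psi p_j$ is either zero or one of the $h_v$, so that $L(\Psi p_j)=0$. We check the hypothesis of Lemma 4.

- We have $\Psi(b_j-g_j)=-\Psi p_j$ and $\Psi f=-\sum_j\Psi p_j$. The functional $L$ vanishes on these polynomials.
- The images of $x$, $s$, $z_i$, and of the multipliers are constants within their bounds. By (ii), the numbers $L(u_e)$ and $L(\tau u_{e_0})$ lie in $[2/3,2]$. The square of each of the $3n+3$ components of $w$ has a value of at most $4$ under $L\circ\Psi$. Hence, $L(\Psi b_j)\le12n+12\le40n$.
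- For the chosen multipliers, the Lagrangian of (3) equals $\sum_j(b_j-b_0)^2$. Its gradient is mapped to zero by $\Psi$. Each complementarity product is mapped to zero or to $\pm\Psi p_j$.
- In Case (a), we have $\Psi F=2\ge\theta$. In Case (b), we have $\Psi x=\Psi s=\hat x\ge1$.

Since $12nD^2\le n^3/20$, Lemma 4 gives at least $2^{20\cdot2^n/n^3-O(n)}$ leaves. For large $n$, this is at least $2^{2^n/n^3}$. ∎

**Remark 1.** Lemma 3 also applies to piecewise McCormick relaxations, regardless of how the resulting mixed-integer linear problem is solved. Omit the KKT conditions from $\Sigma_n$ and choose fewer than $2^{2^n/n^3}$ breakpoints in total. Take $\hat x=2$ and $d=4$, and let $\mathcal Q$ consist of the polynomials $\pm\Psi(\zeta_i-c)$ for all variables $\zeta_i$ and all their breakpoints and bounds $c$. For large $n$, Lemma 3 applies. The numbers $L(\Psi\zeta_i)$ and $L(\Psi(\zeta_i\zeta_j))$ then satisfy the linearized constraints. By (iii), they also satisfy the McCormick inequalities of a cell that contains the point $(L(\Psi\zeta_i))_i$. The optimal value of the relaxation is thus at least $2$.

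### 4.3. Upper Bounds

The simplest spatial branching scheme attains the doubly exponential order of Theorem 1. This follows from a standard grid argument.

**Lemma 5.** *Consider a system of equations and weak inequalities of degree at most two in $N$ variables, with coefficients of absolute value at most $H\ge1$. Suppose that it includes variable bounds that define a box in $[-H,H]^N$, and that every point of this box violates some constraint by at least $\mu\in(0,1]$. Then, the system has a tree of degree 2 that only branches on variables and has at most $\lceil16N^2H^3/\mu\rceil^N$ leaves.*

*Proof.* We divide the box into cells with side lengths $\lambda_i\le\mu/(8N^2H^2)$. Let $c$ be the lower corner of a cell and set $\xi=\zeta-c$. Choose a constraint $g$ with $g(c)\le-\mu$, changing the sign of an equation if necessary. As a polynomial in $\xi$, its nonconstant part has norm at most $4N^2H^2$.

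The polynomials $\xi_i$, $\lambda_i-\xi_i$, $\xi_i\xi_j$, and

$$\lambda_i\lambda_j-\xi_i\xi_j=\lambda_j(\lambda_i-\xi_i)+\xi_i(\lambda_j-\xi_j)$$

are nonnegative combinations of products of at most two bounds of the cell. Estimating $g$ term by term thus gives $g+\mu/2+R=0$, where $R$ is such a combination plus a nonnegative constant. After division by $\mu/2$, this is a certificate of degree 2. ∎

We use the following special case of Theorem 1 of Jeronimo et al. (2013). Let a quadratic polynomial be minimized over a compact set defined by $J$ quadratic equations and weak inequalities in $N$ variables, and let all coefficients be integers of absolute value at most $H$. If the minimum is positive, it is at least $(H+J)^{-2^{O(N)}}$.

Take $\Sigma_n$ without the KKT conditions, and add $F\ge0$ and the bounds $b_j\ge-15$. These bounds are derivable in degree 2 from the bounds on $x$ and $w$. Applying the cited result to the minimization of the largest violation shows that Lemma 5 holds with $\mu=2^{-2^{O(n)}}$. Together with Theorem 1, we obtain the following.

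**Result 3.** *For large $n$ and $2\le D<\gamma n/16$, the smallest tree of degree $D$ for $\Sigma_n$ with $F\ge0$ has $2^{2^{\Theta(n)}}$ leaves.*

In contrast, the existence of a bilevel-feasible point with $F\ge0$ is a sentence with two quantifier blocks. For every quadratic bilevel problem with rational data of size polynomial in $n$, it can be decided in time $2^{n^{O(1)}}$ (Renegar 1992).

## 5. Analysis of the ε-Feasible Case

We finally consider a tolerance that is prescribed independently of the dimension. Following Beck et al. (2023), a point is *$\varepsilon$-feasible* if it satisfies all linear constraints and violates no nonlinear constraint by more than $\varepsilon$. If a system has no such point, a method with tolerance $\varepsilon$ has to prune all of its nodes. We first show that the cost of doing so is not polynomial in $\log(1/\varepsilon)$, even in fixed dimension.

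**Theorem 2.** *Fix $D\ge2$ and $n>16D/\gamma$. For $0<\varepsilon\le1/(9n)$ and $\eta=9n\varepsilon$, the system*

$$h_v(u)=0,\quad v\in V,\qquad u\in[1/2,3]^E, \tag{10}$$

*has no $\varepsilon$-feasible point. Every tree of degree $D$ for it has $\Omega(\varepsilon^{-1/(12nD^2)})$ leaves as $\varepsilon\to0$.*

*Proof.* Both terms of $h_v$ are at least $1/4$ on the box. At an $\varepsilon$-feasible point, their logarithms thus differ by at most $4\varepsilon$. Summing over $v$ gives $\ln\tau\le4n\varepsilon$, which contradicts $\ln\tau\ge\eta/2$. The bound on the number of leaves is Lemma 4 with $\Psi$ being the identity. ∎

**Remark 2.** For System (10), the restriction on $D$ is optimal up to a constant factor. A telescoping sum writes $-\eta\prod_eu_e$ as a combination of the $h_v$ in degree $2n$. Expanding $\prod_e((u_e-1/2)+1/2)$ then gives a certificate of degree $2n$ at the root.

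For branching on variables, we can determine the exponent up to a constant factor. We shrink the classical example of Jeroslow (1974) and let it slide through the unit box.

We use the following result of Grigoriev (2001b). Let $\nu$ and $D$ be positive integers, and let $\kappa$ be a real number with $D\le\kappa\le\nu-D$. Then, there is a linear functional $G$ on $\mathbb R[\xi_1,\dots,\xi_\nu]$ such that

- $G(1)=1$, and $G$ vanishes on all multiples of the polynomials $\xi_i^2-\xi_i$;
- $G((\sum_i\xi_i-\kappa)q)=0$ holds if $\deg q<\nu$;
- $G(q^2)\ge0$ holds if $\deg q\le D$.

**Theorem 3.** *Let $n$ be odd, $2\le D<n/2$, and $0<\varepsilon\le1/(2n)$. Set $K=\lfloor(2n\varepsilon)^{-1/2}\rfloor$ and $\delta=1/K$. The system*

$$(a_i-a_i')^2=\delta^2,\quad i\in\{1,\dots,n\},\qquad\sum_{i=1}^n(a_i-a_i')=0,\qquad a,a'\in[0,1]^n, \tag{11}$$

*has no $\varepsilon$-feasible point. Consider a tree of degree $D$ for it in which every branching compares one of $a_i$, $a_i'$, $a_i^2$, $a_ia_i'$, or $(a_i')^2$ with a constant. This tree has at least $K^{n/2-D}$ leaves.*

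*Proof.* If all quadratic equations hold up to $\varepsilon$, then each $|a_i-a_i'|$ differs from $\delta$ by at most $\varepsilon/\delta\le\delta/(2n)$. Since $n$ is odd, the linear equation is then violated by at least $\delta/2\ge\varepsilon$.

For $j\in\{1,\dots,K\}$, define

$$Z_j=\delta\,(j,j-1)\ \text{ for odd }j,\qquad Z_j=\delta\,(j-1,j)\ \text{ for even }j. \tag{12}$$

Both coordinates are nondecreasing in $j$, and their difference alternates between $\delta$ and $-\delta$. Consider the $K^n$ grid points for which each pair $(a_i,a_i')$ is one of the $Z_j$. By monotonicity, the grid points that reach a given leaf form a product of $n$ intervals of indices.

Suppose that this product is nonempty and that at most $n/2-D$ of the intervals are singletons. For each singleton, we substitute the corresponding point for $(a_i,a_i')$. In each of the remaining $\nu$ intervals, we choose two consecutive points. We substitute the affine function of a new variable $\xi_i$ that takes these two values at $\xi_i\in\{0,1\}$ and satisfies $a_i-a_i'=\delta(2\xi_i-1)$.

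The quadratic equations become zero or multiples of $\xi_i^2-\xi_i$. Let $n_+$ and $n_-$ be the numbers of singletons with difference $\delta$ and $-\delta$. The linear equation becomes a multiple of $\sum_i\xi_i-\kappa$, where

$$\kappa=n/2-n_+\ge D,\qquad\nu-\kappa=n/2-n_-\ge D.$$

Hence, the functional $G$ exists, and it vanishes on all summands $h_j\omega_j$ of the certificate of the leaf.

Every inequality of the leaf becomes a polynomial $g$ in at most one variable $\xi_i$ with $g(0),g(1)\ge0$. Modulo $\xi_i^2-\xi_i$, it is the square of $\sqrt{g(0)}\,(1-\xi_i)+\sqrt{g(1)}\,\xi_i$. Each summand $\pi_k\sigma_k^2$ is thus congruent to the square of a polynomial of degree at most $D$, so that $G$ is nonnegative on it. The left-hand side of a strict inequality is a positive constant plus a polynomial $g$ as above. Expanding the product shows that $G$ is positive on $\pi$. This contradicts (4).

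Consequently, every leaf contains at most $K^{n/2+D}$ of the $K^n$ grid points. ∎

Lemma 5 gives a tree for (11) with $(O(n^2)/\varepsilon)^{2n}$ leaves. For $2\le D\le n/4$ and $\varepsilon\le n^{-2}$, the smallest tree of the kind considered in Theorem 3 therefore has $\varepsilon^{-\Theta(n)}$ leaves. The bound is already large for small instances. With $n=21$, $D=2$, and $\varepsilon=10^{-8}$, we have 42 variables, $K=1543$, and more than $10^{27}$ leaves.

Unlike Theorems 1 and 2, this bound depends on the branching rule, since one could branch on $a_i-a_i'$. For branching on variables, however, no efficiently checkable relaxation removes the polynomial dependence on $1/\varepsilon$ unless $\mathrm{NP}=\mathrm{coNP}$. To state this, we define a *pruning rule* as a polynomial-time algorithm that receives a rational quadratic system, a rational box, and a string. It may accept only if the system has no solution in the box.

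**Theorem 4.** *Unless $\mathrm{NP}=\mathrm{coNP}$, there are no pruning rule and polynomial $P$ with the following property. For rational $\varepsilon\in(0,1)$, every rational quadratic system over $[0,1]^N$ without an $\varepsilon$-feasible point has a variable-branching tree with at most $2^{P(N)}\varepsilon^{-1/3}$ leaves, each of which is accepted by the rule. Here, the boxes and strings have size polynomial in the size of the system and of $\varepsilon$.*

*Proof.* Suppose that both exist, where we may assume that $P$ has nonnegative integer coefficients. Consider a formula in conjunctive normal form with $n$ variables and three literals per clause. Set $K=2^{3P(2n)+4}$, $\delta=1/K$, and $\varepsilon=\delta^2/2$. In (11), we replace the linear equation by one inequality $\sum\pm(a_i-a_i')\ge-\delta$ per clause, with the signs of its three literals.

Let the formula be unsatisfiable. An $\varepsilon$-feasible point would satisfy $|a_i-a_i'|>\delta/2$ for all $i$. The signs of these differences falsify some clause, whose inequality is then violated. Thus, there is no such point, and there is a tree with at most $2^{P(2n)}(2K^2)^{1/3}=K/2$ leaves.

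Each branching separates at most one pair $Z_j,Z_{j+1}$ from (12). Hence, some pair is never separated, and the box of some leaf contains $\{Z_j,Z_{j+1}\}^n$. The index $j$, this box, and its string form a certificate of unsatisfiability that can be checked in polynomial time. Indeed, a satisfying assignment would yield a solution in $\{Z_j,Z_{j+1}\}^n$. This implies $\mathrm{NP}=\mathrm{coNP}$. ∎

## 6. Conclusion

We have presented a quadratic bilevel problem whose lower level has a convex feasible set, a Slater point, and a unique nondegenerate solution. A method that tolerates a tiny error may accept a wrong solution. A method that tolerates none needs doubly exponentially many nodes if it branches and prunes with polynomials of degree below $\gamma n/16$. The same holds for ex-post checks of this type. The difficulty observed by Beck et al. (2023) is therefore not only one of numerical precision.

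These are lower bounds for a class of methods and not for the problem itself. Theorem 1 does not cover certificates of higher degree, auxiliary variables that abbreviate polynomials of high degree, or transcendental changes of variables. Taking logarithms, for instance, settles System (10) at once. It remains open whether a tree search with such additional rules can match the singly exponential worst-case bound of algebraic algorithms on all instances. We also do not know whether the exponent $\Theta(n)$ in Theorem 3 can be attained against arbitrary polynomial branching.

## Appendix A. Proof of the Regularity of the Lower Level

Fix $x\in[1,2]$ and consider the solution from Result 1. The active constraints are exactly $g_j\le b_j$ for $j\in\{0,\dots,M\}$. Each of them contains its own variable $b_j$, so their gradients are linearly independent.

If all their multipliers equal $1$, the Lagrangian is $\sum_j(b_j-b_0)^2$, whose gradient vanishes at the solution. These are thus the unique multipliers, and strict complementarity holds.

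The critical directions $(\dot w,\dot b)$ are those with $\dot b_j=\nabla_wg_j^\top\dot w$ for all $j$. On them, the Hessian of the Lagrangian has the value $2\sum_j(\nabla_wp_j^\top\dot w)^2$. Suppose that this value is zero. Then, (1a) gives $\dot s=0$ and $\dot u_e=0$, (1b) gives $\dot z_i=0$, and (1c) gives $\dot u_0=0$. Hence, the direction is zero, and the second-order sufficient condition holds.

## Appendix B. Proof of Lemma 2

First, let $P(t)=c\prod_j(t-\xi_j)$ be a nonzero univariate polynomial of degree at most $\Delta$. Each of its coefficients has absolute value at most $|c|\prod_j(1+|\xi_j|)$. If $t\in[1,2]$ has distance at least $\rho$ from all roots, then

$$1+|\xi_j|\le3+|t-\xi_j|\le4|t-\xi_j|/\rho.$$

Outside a set of length at most $2\Delta\rho$, the value $|P(t)|$ is thus at least $(\rho/4)^\Delta$ times the largest absolute coefficient of $P$.

In the multivariate case, we fix the variables one after another. In each step, we regard the current polynomial as a polynomial in the later variables whose coefficients are polynomials in the next variable. We apply the univariate estimate to one of these coefficients that contains a largest absolute coefficient of the current polynomial. Except with conditional probability at most $2\Delta\rho\cdot4m$, the step retains at least the fraction $(\rho/4)^\Delta$ of the largest absolute coefficient.

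Initially, this coefficient is at least $(\Delta+1)^{-m}\|P\|\ge2^{-m\Delta}\|P\|$. After $m$ steps, we obtain $|P(t)|\ge(\rho/8)^{m\Delta}\|P\|$ except with probability at most $8m^2\Delta\rho$. ∎
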